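# A Short Proof of Asymptotic Normality for Mutual Information Tests based on Extended Bregman Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pyne (2026) builds two-sample tests from a kernel estimate of the mutual information generated by an extended Bregman divergence. The main theorem of that paper gives the normal limit of the estimate under the null hypothesis. We give a short, self-contained proof. Given the sample labels, the leading term is the squared norm of a weighted sum of independent, identically distributed, centred random functions. Its centring, its variance and its normality then follow from one covariance formula. No martingale limit theorem, uniform convergence rate or fourfold kernel integral is needed. The proof covers random and fixed sample sizes, and it weakens the smoothness and bandwidth conditions. The domination assumption of the original theorem is worded informally. We state it in the form in which the original proof uses it, and we show that the theorem is false if it is read as a condition on the generating function alone.

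**Keywords:** Extended Bregman Divergence, Mutual Information, Two-Sample Test, Kernel Density Estimate, Covariance Operator, Central Limit Theorem

## 1. Introduction

Two continuous distributions can be compared without a parametric model by estimating both densities and measuring the distance between the estimates. Calibrating such a test is delicate. Under the null hypothesis the linear term of the distance vanishes, and what remains is a quadratic form whose kernel changes with the sample size.

Bickel & Rosenblatt (1973) [3] obtained normal limits for quadratic functionals of kernel estimates. The method now standard is that of Hall (1984) [8], who treats the off-diagonal part as a degenerate U-statistic and applies a martingale central limit theorem. Checking its conditions involves fourfold integrals of products of kernels. Robins et al. (2016) [11], working with much narrower kernels, instead partition the sample space and condition on the cells.

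Guha & Chothia (2014) [6] approached the two-sample problem through the mutual information (MI) between an observation and its sample label, and Guha et al. (2021) [7] extended this to $\phi$-divergences. Pyne (2026) [10] uses the extended Bregman divergence of Basak & Basu (2022) [2]. The null limit law, Theorem 3.1 of [10], is derived there from an expansion and uniform rates taken from Fernandes & Néri (2010) [5], followed by a long verification of martingale conditions.

Our proof borrows its point of view from high-dimensional testing. There the squared norm of a sample mean is known to be asymptotically normal, under moment conditions, when no eigenvalue of the covariance dominates. See Bai & Saranadasa (1996) [1], Chen & Qin (2010) [4], Xu et al. (2014) [12] and Peng & Schick (2018) [9]. Our Lemma 3.2 is a weighted version of this principle, which we do not claim as new. We prove it directly, using the same increments as [8] and the classical telescoping of characteristic functions that goes back to Lindeberg and Lévy. The contributions of this note are the following.

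- **(a)** We condition on the labels. An exact identity then removes the smoothing bias from the leading term and absorbs the estimated sample proportions into the weights.
- **(b)** We expand the divergence in its first argument only. Pointwise moments then control the remainder, so no uniform rate is required.
- **(c)** We obtain all the conditions for normality from the covariance of a single kernel function.
- **(d)** Separately from the main proof, we examine the domination assumption, with one extension and one counterexample.

Section 2 fixes the notation. Section 3 states the assumptions, three lemmas and the theorem. Section 4 discusses the domination assumption, and Section 5 concludes. All proofs are in the Appendix.

## 2. Generalized Mutual Information in the Two-Sample Problem

Let $\phi$ be convex and four times differentiable on $(0,\infty)$, and let $k>0$. The integrand of the extended Bregman divergence is
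$$
d(s,t)=\phi(s^k)-\phi(t^k)-(s^k-t^k)\phi'(t^k),
\tag{2.1}
$$
with $d(0,t)=d(0+,t)$ and $d(0,0)=0$. Subscripts on $d$ denote partial derivatives. Since $d_1(s,t)=ks^{k-1}\{\phi'(s^k)-\phi'(t^k)\}$, we have
$$
d(t,t)=d_1(t,t)=0,\qquad d_{11}(t,t)=-d_{12}(t,t)=w(t):=k^2t^{2k-2}\phi''(t^k).
\tag{2.2}
$$

Let $Y_1,\dots,Y_n$ be the pooled sample, $X_i\in\{0,1\}$ the label of $Y_i$, and $\hat p_x$ the proportion of labels equal to $x$. Under the null hypothesis $\mathbb H$, assumed throughout, the $Y_i$ are i.i.d. with density $f$ and are independent of the labels. Fix $p_0,p_1>0$ with $p_0+p_1=1$, and let $h=h_n$ be the bandwidth. We allow two designs:

- the labels are i.i.d. with $\mathbb P(X_i=x)=p_x$, as in the calculations of [10];
- the labels are nonrandom, with $\hat p_x=p_x+o(h^{1/2})$.

Let the kernel $K$ be a probability density, so that the powers in (2.1) make sense for the estimates below. Write $K_h=h^{-1}K(\cdot/h)$ and $\hat f(y)=n^{-1}\sum_iK_h(Y_i-y)$. The estimated joint density, the product of the estimated marginals, and their common target are
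$$
s_x(y)=\frac1n\sum_{i:X_i=x}K_h(Y_i-y),\qquad t_x(y)=\hat p_x\hat f(y),\qquad u_x(y)=p_xf(y).
$$
With $S=\{f>0\}$, the estimated generalized MI is
$$
\widehat I=\sum_{x=0}^1\int_S d\big(s_x(y),t_x(y)\big)\,dy .
$$

## 3. The Null Distribution of the Estimated MI

### 3.1. Assumptions and Quadratic Approximation

Define
$$
\nu=\tfrac12p_0p_1\{w(u_0)+w(u_1)\},\qquad b=\nu f=\tfrac12\sum_{x=0}^1k^2u_x^{2k-1}\phi''(u_x^k)(1-p_x)
$$
on $S$, and set both to zero elsewhere. With $\kappa(v)=\int K(z)K(z+v)\,dz$, the constants (3.11) and (3.12) of [10] are
$$
\mu_\phi=\kappa(0)\int b,\qquad \sigma_\phi^2=2\int\kappa^2\int b^2 .
$$
The assumptions are numbered as in [10].

- **(A1)** There is an integrable function $G$ on $S$ such that the following holds with probability tending to one. For all $y\in S$ and $x=0,1$, the derivatives $d_{12},d_{111},d_{112}$ are at most $G(y)$ in absolute value whenever both arguments are positive and lie in the smallest interval containing $s_x(y),t_x(y),u_x(y)$.
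- **(A2)** $f$ has two bounded continuous derivatives.
- **(A3)** $K$ is bounded, symmetric, and zero outside some interval $[-R,R]$.
- **(A4)** $h\to0$, $nh^2\to\infty$ and $nh^4\to0$.
- **(A5)** $\mu_\phi<\infty$ and $0<\sigma_\phi<\infty$.

**Remark 3.1.** In [10], (A1) asks in words for integrable bounds on the derivatives of $\phi$, uniform in their argument. Its meaning is fixed by the proof of Lemma 3.1 there. That proof uses it to dominate the coefficients of a third-order Taylor remainder by an integrable function of $y$, at arguments between the true and the estimated densities. Those coefficients are $d_{12}$, $d_{22}$ and the four third-order derivatives of $d$. Our (A1) writes out this requirement, keeping only three of the six. For $k=1$ it concerns just $\phi''$ and $\phi'''$. For other $k$ the derivatives of $\phi$ come multiplied by powers of the densities, and Proposition 4.2 shows that these powers cannot be left out.

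By (2.2) and (A1), $\nu$ is integrable. Let $\|\cdot\|$ be the norm of the Hilbert space $L^2(\nu(y)\,dy)$. Put
$$
f_h(y)=\mathbb EK_h(Y_1-y),\qquad \zeta_i(y)=K_h(Y_i-y)-f_h(y).
$$
Because $\sum_i(X_i-\hat p_1)=0$, we have the exact identity
$$
\Delta:=s_1-t_1=t_0-s_0=\frac1n\sum_{i=1}^n(X_i-\hat p_1)\,\zeta_i .
\tag{3.1}
$$
Given the labels, this is a weighted sum of i.i.d. centred random functions.

**Lemma 3.1.** *Under (A1)–(A4),*
$$
\widehat I=\frac{\|\Delta\|^2}{p_0p_1}+o_{\mathbb P}\Big(\frac1{nh^{1/2}}\Big).
$$

### 3.2. The Normal Limit

The next lemma deals with squared norms of such sums. Every object in it except $\sigma$ may depend on $n$.

**Lemma 3.2.** *Let $\eta_1,\dots,\eta_n$ be i.i.d. centred elements of a separable real Hilbert space, with covariance operator $\Sigma$. Let $c_1,\dots,c_n$ be constants with $\sum c_i^2=1$. Suppose that*
$$
\tau:=\operatorname{tr}\Sigma^2\to\sigma^2/2,\qquad \lambda:=\|\Sigma\|_{\rm op}\to0,\qquad L:=\mathbb E\|\eta_1\|^4\sum_ic_i^4\to0 .
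$$
*Then $\|\sum_ic_i\eta_i\|^2-\operatorname{tr}\Sigma\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2)$.*

We apply it to $\eta_i=h^{1/4}\zeta_i$.

**Lemma 3.3.** *Under (A1)–(A5), the element $\eta_1=h^{1/4}\zeta_1$ of $L^2(\nu(y)\,dy)$ and its covariance operator satisfy*
$$
\operatorname{tr}\Sigma=h^{-1/2}\mu_\phi+O(h^{1/2}),\quad \operatorname{tr}\Sigma^2\to\sigma_\phi^2/2,\quad\|\Sigma\|_{\rm op}\to0,\quad\mathbb E\|\eta_1\|^4=O(h^{-2}).
$$

Together, the three lemmas give Theorem 3.1 of [10].

**Theorem 3.1.** *Under $\mathbb H$ and (A1)–(A5), in either design,*
$$
nh^{1/2}\Big(\widehat I-\frac{\mu_\phi}{nh}\Big)\xrightarrow{\mathcal L}\mathcal N(0,\sigma_\phi^2).
\tag{3.2}
$$

**Remark 3.2.** From (A2) the proof uses only that $f$ is Lipschitz, and hence bounded. It uses neither the symmetry of $K$ nor $nh^4\to0$. Bandwidths of the usual order $n^{-1/5}$, which (A4) excludes, are therefore allowed.

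## 4. The Role of the Domination Assumption

Nothing in this section is needed for Theorem 3.1. We first show that a constant envelope may replace the integrable one when $S$ is an interval.

**Proposition 4.1.** *Let $S$ be an interval, possibly unbounded, on which $f$ is Lipschitz. Jumps at the endpoints are allowed. Assume (A3), (A5), $h\to0$ and $nh^2\to\infty$. If the bounds in (A1) hold with a constant $G$, then (3.2) holds.*

**Corollary 4.1.** *In the setting of Proposition 4.1, a constant $G$ exists, and so (3.2) holds, in each of the following cases.*

1. *$k=1$, and $\phi'',\phi'''$ are bounded on bounded subsets of $(0,\infty)$. This includes the squared $L_2$ distance and the Bregman exponential divergence, for example with normal data.*
2. *$\phi$ and $k$ are arbitrary, $\inf_Sf>0$, and $K$ is bounded away from zero near the origin. This includes the likelihood disparity and the power divergences of positive index $k$.*

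Bounds on the derivatives of $\phi$ alone do not suffice for general $k$. Every derivative of $e^{-t}$ is bounded and integrable on $(0,\infty)$, yet the following holds.

**Proposition 4.2.** *Let $0\le\alpha<1$, $p_0=p_1=\frac12$ and $h=n^{-1/3}$, and let $K$ satisfy (A3). Take either $\phi(t)=e^{-t}$ with $k=(1+\alpha)/2$, or an S-divergence with parameter $\alpha$, for which $w(t)=(1+\alpha)t^{\alpha-1}$. Then (3.2) fails for some density satisfying (A2) and (A5). If $\alpha=0$, this density can be taken to have bounded support.*

## 5. Concluding Remarks

The null limit of the generalized MI rests on two facts. The first is the identity (3.1). The second is that the covariance of a kernel function is, up to a bounded error, a narrow convolution kernel weighted by the density. The trace of the covariance operator gives the centring, its Hilbert–Schmidt norm gives the variance, and its vanishing operator norm gives normality.

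Proposition 4.2 calls for care in applications. For S-divergences with $\alpha<1$ and densities that approach zero, finiteness of $\mu_\phi$ and $\sigma_\phi$ does not by itself justify the normal calibration. These cases lie outside (A1), and we have not determined which tail conditions restore (3.2) for them.

## 6. Appendix

We write $C$ for constants that do not depend on $n$ or $y$. Expanding the fourth power shows that independent centred real variables satisfy
$$
\mathbb E\Big(\sum_jZ_j\Big)^4\le3\Big(\sum_j\mathbb EZ_j^2\Big)^2+\sum_j\mathbb EZ_j^4 .
\tag{6.1}
$$

All moments are computed with the labels held fixed and $\hat p_x=p_x+o(h^{1/2})$. This also covers i.i.d. labels. Indeed, Hoeffding's inequality and the Borel–Cantelli lemma give $|\hat p_x-p_x|\le n^{-1/4}=o(h^{1/2})$ eventually, almost surely. Conditional convergence in probability or in law then passes to the unconditional law by bounded convergence.

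### Proof of Lemma 3.1

On the event in (A1), Taylor's formula in the first argument and (2.2) give
$$
\big|d(s_x,t_x)-\tfrac12w(t_x)\Delta^2\big|\le\tfrac16G|\Delta|^3 .
$$
Since $w'(t)=(d_{111}+d_{112})(t,t)$, we also have $|w(t_x)-w(u_x)|\le2G|t_x-u_x|$. Hence
$$
\big|d(s_x,t_x)-\tfrac12w(u_x)\Delta^2\big|\le G\,r_x,\qquad r_x:=\Delta^2\big(|\Delta|+|t_x-u_x|\big).
\tag{6.2}
$$
This extends to $s_x=0$ by continuity. It is trivial if $t_x=0$, since then $s_x=0$. Now $\sum_x\int_S\frac12w(u_x)\Delta^2=\|\Delta\|^2/(p_0p_1)$, and $G$ is integrable. By Markov's inequality it therefore suffices to show that $\sup_y\mathbb Er_x=o(n^{-1}h^{-1/2})$.

We have $|\zeta_i|\le C/h$ and $\mathbb E\zeta_i^2\le C/h$. So (3.1) and (6.1) give
$$
\mathbb E\Delta^2\le\frac C{nh}=o(h),\qquad\mathbb E\Delta^4\le\frac C{(nh)^2}.
$$
Also $|f_h-f|\le Ch$, and
$$
t_x-u_x=\hat p_x\Big(\frac1n\sum_i\zeta_i+f_h-f\Big)+(\hat p_x-p_x)f,
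$$
so that $\mathbb E(t_x-u_x)^2=o(h)$ uniformly in $y$. The Cauchy–Schwarz inequality yields $\sup_y\mathbb Er_x=(nh)^{-1}o(h^{1/2})$, as required. ∎

### Proof of Lemma 3.2

Put $V_i=\sum_{j<i}c_j\eta_j$ and $D_i=2c_i\langle\eta_i,V_i\rangle$. Then
$$
\Big\|\sum_ic_i\eta_i\Big\|^2=\sum_ic_i^2\|\eta_i\|^2+\sum_iD_i .
$$
The first sum has mean $\operatorname{tr}\Sigma$ and variance at most $L$. It remains to show that $\sum D_i\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2)$.

Given $\eta_1,\dots,\eta_{i-1}$, the variable $D_i$ has mean zero and variance $4c_i^2Q_i$, where
$$
Q_i=\langle\Sigma V_i,V_i\rangle=\sum_{j<i}c_j^2\langle\Sigma\eta_j,\eta_j\rangle+2\sum_{l<j<i}c_lc_j\langle\Sigma\eta_l,\eta_j\rangle .
$$
The terms on the right are uncorrelated, and $\mathbb E\langle\Sigma\eta_1,\eta_2\rangle^2=\operatorname{tr}\Sigma^4\le\lambda^2\tau$. Therefore
$$
\mathbb EQ_i=\tau\sum_{j<i}c_j^2,\qquad\operatorname{Var}Q_i\le\lambda^2(L+2\tau).
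\tag{6.3}
$$
Let $v_i=\mathbb ED_i^2=4c_i^2\,\mathbb EQ_i$. Since $\tau\le(\operatorname{tr}\Sigma)^2\le\mathbb E\|\eta_1\|^4$,
$$
\sum_iv_i=2\tau\Big(1-\sum_ic_i^4\Big)=2\tau+O(L)\to\sigma^2 .
$$
Applying (6.1) given $\eta_i$ shows that $\mathbb E\langle\eta_i,V_i\rangle^4\le(3\lambda^2+L)\,\mathbb E\|\eta_1\|^4$. Hence $\sum\mathbb ED_i^4\le16L(3\lambda^2+L)\to0$. It follows that $\max v_i\to0$ and $\sum\mathbb E|D_i|^3\le(\sum v_i\sum\mathbb ED_i^4)^{1/2}\to0$.

Fix $\theta\in\mathbb R$ and let $\psi_i=\mathbb E\exp\{\mathrm i\theta(D_1+\dots+D_i)\}$, with $\psi_0=1$. Expand $e^{\mathrm i\theta D_i}$ to second order, condition on $\eta_1,\dots,\eta_{i-1}$ and use (6.3):
$$
\big|\psi_i-(1-\tfrac12\theta^2v_i)\psi_{i-1}\big|\le2\theta^2c_i^2\lambda(L+2\tau)^{1/2}+|\theta|^3\,\mathbb E|D_i|^3 .
$$
The right sides sum to $o(1)$, and for large $n$ all the factors $1-\frac12\theta^2v_i$ lie in $[0,1]$. Thus
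$$
\psi_n=\prod_i(1-\tfrac12\theta^2v_i)+o(1)\to e^{-\theta^2\sigma^2/2},
$$
and Lévy's continuity theorem finishes the proof. ∎

### Proof of Lemma 3.3

Write $\kappa_h=h^{-1}\kappa(\cdot/h)$, so that $\int K_h(v-y)K_h(v-z)\,dv=\kappa_h(y-z)$. Where this integrand is nonzero, $f(v)$ is within $Ch$ of both $f(y)$ and $f(z)$, and hence of their geometric mean. Since $f_h$ and $h\kappa_h$ are bounded, we obtain the covariance formula
$$
\mathbb E\,\zeta_1(y)\zeta_1(z)=\kappa_h(y-z)\sqrt{f(y)f(z)}+e(y,z),\qquad|e|\le C .
\tag{6.4}
$$
The operator $\Sigma$ has $h^{1/2}$ times (6.4) as its kernel with respect to the finite measure $\nu(y)\,dy$.

*Trace and fourth moment.* Setting $z=y$ and integrating gives
$$
\operatorname{tr}\Sigma=\mathbb E\|\eta_1\|^2=h^{-1/2}\mu_\phi+O(h^{1/2}).
$$
From $|\zeta_1|\le C/h$ we get $\|\eta_1\|^2\le Ch^{-3/2}$. Hence $\mathbb E\|\eta_1\|^4\le Ch^{-3/2}\operatorname{tr}\Sigma=O(h^{-2})$.

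*Hilbert–Schmidt norm.* The part of $\Sigma$ that comes from $e$ has Hilbert–Schmidt norm $O(h^{1/2})$. For the two remaining claims we may therefore replace $\Sigma$ by the self-adjoint operator $\Sigma_0$ that comes from the first term of (6.4). By (A5), $b\in L^2(\mathbb R)$. Continuity of translation in $L^2$ gives
$$
\operatorname{tr}\Sigma_0^2=h\iint\kappa_h(y-z)^2b(y)b(z)\,dy\,dz=\int\kappa(v)^2\int b(z+hv)b(z)\,dz\,dv\to\frac{\sigma_\phi^2}2 .
$$

*Operator norm.* Use $2|g(y)g(z)|\sqrt{f(y)f(z)}\le g(y)^2f(z)+g(z)^2f(y)$, and then the Cauchy–Schwarz inequality. For $\|g\|=1$ this gives
$$
|\langle\Sigma_0g,g\rangle|\le\sup_y\,h^{1/2}\!\int\kappa_h(y-z)b(z)\,dz\le\sup_y\Big(\int\kappa^2\int_{|z-y|\le2Rh}b(z)^2\,dz\Big)^{1/2}.
$$
The right side tends to zero because $b^2$ is integrable. ∎

### Proof of Theorem 3.1

Take $c_i=(X_i-\hat p_1)/\sqrt{n\hat p_0\hat p_1}$. Then $\sum c_i^2=1$ and $\sum c_i^4=O(1/n)$. By Lemma 3.3, $L=O(1/(nh^2))\to0$ and the other conditions of Lemma 3.2 hold. So $T=\|\sum c_i\eta_i\|^2$ satisfies
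$$
T-h^{-1/2}\mu_\phi\xrightarrow{\mathcal L}\mathcal N(0,\sigma_\phi^2).
$$
By Lemma 3.1 and (3.1),
$$
nh^{1/2}\,\widehat I=\frac{\hat p_0\hat p_1}{p_0p_1}\,T+o_{\mathbb P}(1)=T+o_{\mathbb P}(1),
$$
because the ratio is $1+o(h^{1/2})$ and $T=O_{\mathbb P}(h^{-1/2})$. ∎

The proof of the main theorem ends here. The rest of the Appendix concerns variants of (A1).

**Remark 6.1.** The expansion in [10] runs along the curve
$$
\theta\mapsto\big(u_x+\theta(s_x-u_x),\ \{p_x+\theta(\hat p_x-p_x)\}\{f+\theta(\hat f-f)\}\big),\qquad0\le\theta\le1.
$$
With i.i.d. labels, Theorem 3.1 also holds if the six coefficients of Remark 3.1 are dominated by $G$ on this curve only. Taking $\theta=0$ shows that $\nu$ is still integrable. Put $\rho=|\hat p_x-p_x|+|\hat f-f|+|s_x-u_x|$. Along the curve, $d$ and its first derivative vanish at $0$, its second derivative at $0$ is $w(u_x)\{s_x-t_x+(\hat p_x-p_x)(\hat f-f)\}^2$, and its third derivative is bounded by $CG\rho^3$. So (6.2) holds with $C\rho^3$ in place of $r_x$. Under (A2) and (A3) the biases are $O(h^2)$. Then (6.1), applied unconditionally, and (A4) give $\sup_y\mathbb E\rho^3=O((nh)^{-3/2}+h^6)=o(n^{-1}h^{-1/2})$.

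### Proof of Proposition 4.1

Here $w\le G$ and $|w'|\le2G$ on the intervals $u_x(S)$, so $\nu$ is bounded and Lipschitz on $S$. Let $B$ be the set of points of $S$ within $Rh$ of an endpoint. It has length $O(h)$. Integrability of $G$ and $\nu$, and smoothness of $f$ across the endpoints, were used in four estimates, which we now replace.

*Remainder.* Keeping the factor $f_h$ in $\mathbb E\zeta_i^2\le Cf_h/h$ gives
$$
\mathbb E\Delta^4\le\frac{Cf_h}{(nh)^2},\qquad\mathbb E(|\Delta|+|t_x-u_x|)^2\le o(h)(f_h+f)+C(f_h-f)^2 .
$$
On $S\setminus B$ we have $(f_h-f)^2\le Ch|f_h-f|$, and $\int|f_h-f|\to0$. By the Cauchy–Schwarz inequality, $\int_{S\setminus B}\mathbb Er_x=(nh)^{-1}o(h^{1/2})$. The set $B$ contributes only $O(1/n)$.

*Trace.* The integral $\int K_h(Y_1-y)^2\nu(y)\,dy$ differs from $\kappa(0)\nu(Y_1)/h$ by $O(1)$ if $Y_1\notin B$, and by $O(1/h)$ otherwise. Since $\mathbb P(Y_1\in B)=O(h)$ and $\int f_h^2\nu=O(1)$, again $\operatorname{tr}\Sigma=h^{-1/2}\mu_\phi+O(h^{1/2})$.

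*Fourth moment.* We have $\|\eta_1\|^2\le Ch^{1/2}\int\zeta_1^2\le Ch^{-1/2}$, which is stronger than the earlier bound.

*The error in (6.4).* On $S\times S$ we have $|e|\le C$, except on $B\times B$, where $|e|\le C/h$. Moreover $e$ is a signed sum of three nonnegative functions, each with integral at most one. Hence $\iint_{S\times S}e^2=O(1)$, and the corresponding operator again has Hilbert–Schmidt norm $O(h^{1/2})$.

The rest of the proof is unchanged. ∎

### Proof of Corollary 4.1

In case 2 choose $\delta>0$ with $\inf_{[-\delta,\delta]}K>0$. In case 1 take $\delta=1$. Divide $S$ into intervals with lengths between $\delta h/2$ and $\delta h$. Let $N_{jx}$ count the observations with label $x$ in the $j$th interval. For each $\varepsilon>0$, Chebyshev's inequality gives
$$
\mathbb P\big(|N_{jx}-\mathbb EN_{jx}|>\varepsilon nh\text{ for some }j,x\big)\le\frac{\sum_{j,x}\mathbb EN_{jx}}{(\varepsilon nh)^2}=\frac1{\varepsilon^2nh^2}\to0 .
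$$
Outside this event, $s_x$ and $t_x$ are bounded above by a constant. This settles case 1, where $d_{12}=-\phi''(t)$, $d_{111}=\phi'''(s)$ and $d_{112}=0$. In case 2, for small $\varepsilon$, $s_x$ and $t_x$ are also bounded below on $S$ by a positive constant. The three derivatives are continuous, hence bounded on compact subsets of $(0,\infty)^2$. ∎

### Proof of Proposition 4.2

We add to a density bumps that are too light to be sampled but large enough to move $\mu_\phi$.

In both cases $b=f^\alpha\beta(f)$ on $S$, with $\beta$ positive, bounded and nonincreasing. So (A5) holds for every bounded density with $\int_Sf^\alpha<\infty$. Write $\mu(f)$ for $\mu_\phi$. We may assume that (3.2) holds for all compactly supported $C^2$ densities, since otherwise there is nothing to prove.

Let $f_1$ be such a density. Given $f_m$, choose $n_m\ge m$ so large that, with $h=h_{n_m}$,
$$
Rh<4^{-m},\qquad h^{1/4}\le8^{-m},\qquad\mathbb P_{f_m}\big\{n_mh\widehat I\le\mu(f_m)+8^{-m}\big\}\ge\tfrac12 .
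$$
Next choose a compactly supported $C^2$ function $g_m\ge0$, of mass $\varepsilon_m$, whose support begins at distance $4^{-m}$ to the right of that of $f_m$, such that
$$
\int_{g_m>0}g_m^\alpha=4^{-m},\qquad\|g_m\|_{C^2}\le2^{-m},\qquad\varepsilon_m\max_{j\le m}\{n_j+\mu(f_j)\}\le8^{-m}.
$$
To do so, fix a $C^2$ function $g\ge0$ that is positive exactly on $(0,1)$. Take a translate of $\delta g(\cdot/\ell)$, let the first condition determine $\ell$, and let $\delta\downarrow0$. Then $\ell$ does not decrease, and the mass is proportional to $\delta^{1-\alpha}$. Put $f_{m+1}=(1-\varepsilon_m)f_m+g_m$.

Let $\pi_m=\prod_{j\ge m}(1-\varepsilon_j)\ge\frac12$. The $f_m$ converge to a density $f$, and for every $m$
$$
f=\pi_mf_m+\sum_{j\ge m}\pi_{j+1}g_j .
$$
This density satisfies (A2) and (A5), and its support is bounded if $\alpha=0$. By construction, $(1-\pi_m)\{n_m+\mu(f_m)\}\le2\cdot8^{-m}$. Hence, for some $c>0$,
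$$
\mu(f)\ge\pi_m\mu(f_m)+c\,4^{-m}\ge\mu(f_m)+c\,4^{-m}-2\cdot8^{-m}.
$$
The same bound shows that samples of size $n_m$ from $f$ and from $f_m$ can be coupled to agree with probability at least $1-2\cdot8^{-m}$. When they agree, so do the two statistics, because the integrand is $d(0,0)=0$ on the added bumps. Thus, for large $m$ and with $\mathbb P_f$-probability at least $\frac13$,
$$
n_mh\widehat I-\mu(f)\le3\cdot8^{-m}-c\,4^{-m}\le-h^{1/4}.
$$
If (3.2) held for $f$, the left side would be $O_{\mathbb P}(h^{1/2})$. So (3.2) fails for $f$. ∎
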